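# Finding the bandit with one exchange: A short analysis of sequential search-and-stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential search-and-stop, an agent spends a budget looking for objects hidden in independent copies of a directed acyclic graph, and may give up on a copy at any time. Perrault, Perchet and Valko showed that the best search is a prefix of an optimal schedule, and used this to bound the regret of the policy CUCB-V when the distributions are unknown. We give a short, self-contained proof of both results, for the same algorithms and under the same assumptions. Offline, one exchange identity replaces the theory of Sidney decompositions. Online, one confidence event and one counting lemma give an inequality that contains both the gap-dependent and the gap-free regret bound.

## 1 Introduction

An object, the *hider*, lies at a random vertex of a directed acyclic graph (DAG). Inspecting a vertex has a cost and is allowed only after its predecessors have been inspected. Finding the hider at least expected cost is the scheduling problem $1|prec|\sum w_jC_j$, which is NP-hard in general and tractable for series-parallel orders (Lawler, 1978). The structure of its optimal solutions was described by Sidney (1975).

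In the *sequential search-and-stop* problem of Perrault, Perchet and Valko (2019), hereafter PPV, the agent may leave an instance for a fresh one and wants to find many hiders within a budget. It must also learn the costs and the law of the hider. The main theorem of PPV (their Theorem 2) bounds the regret of CUCB-V, a policy that combines CUCB (Chen et al., 2016) with the variance estimates of Audibert et al. (2009). It rests on their Theorem 1, which says that truncating an optimal schedule solves the offline problem. We prove both.

**Motivation.** The original proof has many parts. Offline, it imports both directions of Sidney's theorem and combines them with a case analysis of the ratio objective. Online, it uses three concentration inequalities and two regret theorems of Wang and Chen (2017), extended to a random horizon. It also needs separate arguments for the fast term of the confidence bound and for the tail of the horizon.

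**Related work.** One of these parts has since been simplified. Liu et al. (2023) replace the triggering probability groups of Wang and Chen by a conditional expectation, a step they call *triggering probability equivalence* and which we adopt. Perrault et al. (2020) also streamline Wang and Chen's analysis, for budgeted influence maximization. We know of no earlier simplification of the whole proof.

We borrow several other ideas.

- Moving an initial set to the front of a schedule is the classical argument for Sidney's theorem; see Chekuri and Motwani (1999) and Theorem 1 of Fokkink et al. (2019).
- Linearizing a ratio goes back to Dinkelbach (1967), and is familiar for Sidney decompositions (Margot et al., 2003).
- Our deviation inequality is a variant of that of Garivier and Cappé (2011).
- Discarding errors that are small relative to the gap is the *reverse amortization* of Wang and Chen (2017); see also the *clipping* of Simchowitz and Jamieson (2019).
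- From PPV we keep the decomposition of the gap, the use of Jensen's inequality for the horizon, and the budget accounting, which they adapt from Xia et al. (2016).

Everything we need from these works is proved below.

**Our contributions.** First, we prove the offline theorem by applying one identity twice. No decomposition is constructed, and ties, zero costs and zero weights are covered. Second, we reduce the online analysis to one Kullback–Leibler confidence event. On this event every estimation error $e$ satisfies an inequality $Ne^2\le\alpha+\beta e$, where $N$ is the number of observations. A single integral then handles the costs, the variance term and the fast term.

## 2 Background

Let $\mathcal G$ be a DAG on $[n]=\{1,\dots,n\}$, whose vertices are called *arms*. A *search* is a possibly empty prefix of a linear extension of $\mathcal G$, and $\mathcal S$ is the set of searches. For an arm $i$ of a search $\mathbf s$, let $\mathbf s_{<i}$ be the set of arms placed before $i$. For a vector $\mathbf v$ and a set or sequence $A$, write $v(A)\triangleq\sum_{i\in A}v_i$. We use $x^+\triangleq\max\{x,0\}$ and $\log^+x\triangleq(\log x)^+$.

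A set of arms is *initial* if it contains the predecessors of its elements. Unions and intersections of initial sets are initial. The support of a search is initial, and a search can be extended to one whose support is any given initial superset.

For $\mathbf w,\mathbf c\in\mathbb R_+^n$, define
$$
L(\mathbf s;\mathbf w,\mathbf c)\triangleq\sum_{i\in\mathbf s}c_i\bigl(1-w(\mathbf s_{<i})\bigr).
$$
The weighted completion time $\sum_{i\in\mathbf s}w_i\,(c_i+c(\mathbf s_{<i}))$ equals $L(\mathbf s;\mathbf w,\mathbf c)-(1-w(\mathbf s))\,c(\mathbf s)$. It therefore has the same minimizers as $L$ among linear extensions. Like PPV, we assume a routine $\mathrm{Scheduling}(\mathbf w,\mathbf c,\mathcal G)$ that returns one of them.

### 2.1 Protocol

Each round $t$ has an independent copy $(\mathbf C_t,\mathbf W_t)$ of a pair $(\mathbf C,\mathbf W)$. The cost vector $\mathbf C\in[0,1]^n$ has mean $\mathbf c^\star\in(0,1]^n$. The vector $\mathbf W$ is the indicator of the hider's position. It is independent of $\mathbf C$ and has mean $\mathbf w^\star$, with $w^\star([n])=1$.

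Using its past observations, a policy selects a search $\mathbf s_t$ and follows it until the hider is found or the search ends. Let $\mathbf s_t[\mathbf W_t]$ be the inspected prefix. The policy observes and pays the costs of this prefix, and earns $1$ if it finds the hider. Since there is only one hider, it learns $W_{i,t}$ for every $i\in\mathbf s_t$.

Let $\mathcal H_t$ be the $\sigma$-field generated by the earlier rounds and $\mathbf s_t$. Given $\mathcal H_t$, an arm $i\in\mathbf s_t$ is inspected with probability
$$
p_{i,t}\triangleq1-w^\star\bigl((\mathbf s_t)_{<i}\bigr).
$$
Thus the round has conditional expected cost $L^\star(\mathbf s_t)\triangleq L(\mathbf s_t;\mathbf w^\star,\mathbf c^\star)$ and conditional expected reward $w^\star(\mathbf s_t)$.

Let $B_t$ be what remains of the budget $B=B_0>0$ after round $t$, and let $\tau_B$ be the first round with $B_t<0$. The value $F_B(\pi)$ of a policy $\pi$ is its expected reward over the rounds $t<\tau_B$. Its *regret* is $R_B(\pi)\triangleq F_B^\star-F_B(\pi)$, where $F_B^\star$ is the best value among policies that know $B$ and the distributions.

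## 3 Offline oracle

### 3.1 Objective design

The cost per hider of a search is $J(\mathbf s;\mathbf w,\mathbf c)\triangleq L(\mathbf s;\mathbf w,\mathbf c)/w(\mathbf s)$, taken to be $+\infty$ when $w(\mathbf s)=0$. Let $J^\star$ be its minimum at the true parameters, attained at $\mathbf s^\star$. Then $0<J^\star\le n$. We work with the linearized objective
$$
f_\lambda(\mathbf s;\mathbf w,\mathbf c)\triangleq L(\mathbf s;\mathbf w,\mathbf c)-\lambda\,w(\mathbf s).
$$
The *gap* of a search is
$$
\Delta(\mathbf s)\triangleq\frac{f_{J^\star}(\mathbf s;\mathbf w^\star,\mathbf c^\star)}{J^\star}=\frac{L^\star(\mathbf s)}{J^\star}-w^\star(\mathbf s)\in\Bigl[0,\frac n{J^\star}\Bigr].
$$
A nonempty search has zero gap exactly when it is optimal.

As in PPV, let $c_{\min}>0$ be a deterministic lower bound on $c^\star(\mathbf s_t[\mathbf W_t])$ for all $t$, and set $T_B\triangleq\lceil2B/c_{\min}\rceil$. We only use the consequence $L^\star(\mathbf s_t)\ge c_{\min}$.

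**Proposition 1.** *Let $\pi$ satisfy $L^\star(\mathbf s_t)\ge c_{\min}$ for all $t$, and let $\tau$ be the number of rounds $t$ with $B_{t-1}\ge n$. Then*
$$
\mathbb E[\tau]\le\frac B{c_{\min}}\le T_B
\qquad\text{and}\qquad
R_B(\pi)\le\frac{2n}{J^\star}+\mathbb E\sum_{t\le\tau}\Delta(\mathbf s_t).
$$

The proof is in Appendix B. Since the budget is never overdrawn up to round $\tau$, the bound on $\mathbb E[\tau]$ needs no tail estimate.

### 3.2 Algorithm and guarantees

Estimated weights may sum to more than $1$, so $J$ may be negative. The oracle of PPV uses its positive part.

> **Algorithm 1: $\mathrm{Oracle}(\mathbf w,\mathbf c,\mathcal G)$.** Compute $\mathbf z=\mathrm{Scheduling}(\mathbf w,\mathbf c,\mathcal G)$. Among the nonempty prefixes of $\mathbf z$, return any that minimizes $J(\cdot\,;\mathbf w,\mathbf c)^+$.

**Theorem 1.** *Let $\mathbf w,\mathbf c\in\mathbb R_+^n$ and $\mathbf z=\mathrm{Scheduling}(\mathbf w,\mathbf c,\mathcal G)$. For every $\lambda>0$, some possibly empty prefix of $\mathbf z$ minimizes $f_\lambda(\cdot\,;\mathbf w,\mathbf c)$ over $\mathcal S$. Consequently, the output of Algorithm 1 minimizes $J(\cdot\,;\mathbf w,\mathbf c)^+$ over $\mathcal S$.*

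The second assertion is Theorem 1 of PPV. The proof, in Appendix A, shows that the support of a shortest minimizer of $f_\lambda$ maximizes an additive function over the initial sets. An optimal schedule must finish this support before it pays for any other arm.

## 4 Online search-and-stop

Let $N^w_{i,t}$ count the rounds before $t$ in which arm $i$ belonged to the selected search, and let $N^c_{i,t}$ count those in which it was inspected. Let $\bar w_{i,t}$ and $\bar c_{i,t}$ be the corresponding empirical means. Fix $\zeta>1$ (PPV take $\zeta=1.2$), put $\ell_t\triangleq\zeta\log t$, and define
$$
c_{i,t}\triangleq\Biggl(\bar c_{i,t}-\sqrt{\frac{\ell_t}{2N^c_{i,t}}}\Biggr)^{+},
\qquad
w_{i,t}\triangleq\min\Biggl\{\bar w_{i,t}+\sqrt{\frac{2\bar w_{i,t}(1-\bar w_{i,t})\ell_t}{N^w_{i,t}}}+\frac{3\ell_t}{N^w_{i,t}},\,1\Biggr\}.
$$
When the relevant counter is zero, set $c_{i,t}=0$ or $w_{i,t}=1$.

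> **Algorithm 2: CUCB-V.** In round $t$, select $\mathbf s_t=\mathrm{Oracle}(\mathbf w_t,\mathbf c_t,\mathcal G)$, follow it, and update the counters and means.

### 4.1 Analysis

Let $\sigma_i^2\triangleq w_i^\star(1-w_i^\star)$. Let $\mathcal I$ be the set of arms that occur in some search of positive gap. For $i\in\mathcal I$, let $\Delta_{i,\min}$ be the least positive gap of a search containing $i$. If $\mathcal I$ is empty, Proposition 1 already bounds the regret by $2n/J^\star$.

**Theorem 2.** *Let $T_B\ge2$. The constants implied below depend only on $\zeta$. If $\mathcal I\neq\emptyset$, the regret of CUCB-V satisfies*
$$
R_B=\mathcal O\Biggl(n\log T_B\sum_{i\in\mathcal I}\Biggl[\frac{1+(J^\star+n)^2\sigma_i^2}{J^{\star2}\Delta_{i,\min}}+\frac{J^\star+n}{J^\star}\log\frac n{J^\star\Delta_{i,\min}}\Biggr]\Biggr).\tag{1}
$$
*On every instance,*
$$
R_B=\mathcal O\Bigl(\Bigl(1+\frac n{J^\star}\Bigr)\Bigl(\sqrt{nT_B\log T_B}+n\log(2n)\log T_B\Bigr)\Bigr).\tag{2}
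$$
*In particular, as soon as $T_B/\log T_B\ge n\log^2(2n)$, the supremum over $n$-arm instances with given $c_{\min}$ and $J^\star$ satisfies*
$$
\sup R_B=\mathcal O\Bigl(\sqrt n\Bigl(1+\frac n{J^\star}\Bigr)\sqrt{T_B\log T_B}\Bigr).
$$

Both bounds come from one inequality. From now on, $K\triangleq J^\star+n\le2n$.

**Proposition 2.** *There is a constant $\kappa$, depending only on $\zeta$, such that for every $\varepsilon\ge0$, with $\varepsilon_i\triangleq\max\{\Delta_{i,\min},\varepsilon\}$, the regret of CUCB-V satisfies*
$$
R_B\le\varepsilon T_B+\frac{\kappa n^2}{J^\star}+\zeta\log T_B\sum_{i\in\mathcal I}\Biggl[\frac{16n(1+4K^2\sigma_i^2)}{J^{\star2}\varepsilon_i}+\frac{28K}{J^\star}\log^+\frac{4nK}{J^\star\varepsilon_i}\Biggr].\tag{3}
$$

Appendix C proves the proposition and deduces the theorem.

### 4.2 Comparison with the original bounds

Theorem 2 contains both assertions of Theorem 2 of PPV. Their gap-free bound is also a statement about large budgets: its proof sets aside a term of order $(K/J^\star)\,n^2\log^2T_B$. The corresponding term in (2) is smaller, of order $(K/J^\star)\,n\log(2n)\log T_B$. In the gap-dependent case, (3) moves a factor of order $n$ in the second term of (1) inside the logarithm. We do not revisit the lower bound of PPV.

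## 5 Conclusion and future work

We derived the guarantees for sequential search-and-stop from an exchange identity, a deviation inequality and a counting lemma. The offline argument uses the exact optimality of the schedule. It would be useful to know what it yields for approximate schedules, which are available for every DAG. The factor $\sqrt n$ that separates the upper and lower bounds of PPV is also left unchanged.

## A Proof of Theorem 1

We omit the fixed arguments $\mathbf w,\mathbf c$. For a search $\mathbf s$ and an initial set $M$ contained in it, let $\mathbf s^M$ list the arms of $M$ and then the other arms of $\mathbf s$, each group in its original order. This is again a search.

**Lemma 1 (exchange identity).** *For real $\lambda,q$ and $\mathbf u=\lambda\mathbf w-q\mathbf c$,*
$$
\lambda\bigl(L(\mathbf s)-L(\mathbf s^M)\bigr)=\sum_{i\in M}c_i\bigl[u(M)-u(M\cup\mathbf s_{<i})\bigr]+\sum_{i\in\mathbf s\setminus M}c_i\bigl[u(M)-u(M\cap\mathbf s_{<i})\bigr].\tag{4}
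$$
*In particular, if $M$ maximizes $u$ over the initial sets, every term on the right is nonnegative.*

*Proof.* We have
$$
\lambda L(\mathbf s)=\lambda c(\mathbf s)-q\sum_{i\in\mathbf s}c_i\,c(\mathbf s_{<i})-\sum_{i\in\mathbf s}c_i\,u(\mathbf s_{<i}).
$$
The first sum adds $c_ic_j$ over unordered pairs, so only the last sum depends on the order. Passing to $\mathbf s^M$ replaces $\mathbf s_{<i}$ by $M\cap\mathbf s_{<i}$ if $i\in M$, and by $M\cup\mathbf s_{<i}$ otherwise. Now use $u(M\cap\mathbf s_{<i})+u(M\cup\mathbf s_{<i})=u(M)+u(\mathbf s_{<i})$. ∎

*Proof of Theorem 1.* Let $\mathbf a$ be a shortest minimizer of $f\triangleq f_\lambda$ over $\mathcal S$, and let $A$ be its support. Set $\mathbf u\triangleq\lambda\mathbf w-(1-w(A))\,\mathbf c$. Then for every search $\mathbf s$,
$$
f(\mathbf s)+u(\mathbf s)=\sum_{i\in\mathbf s}c_i\bigl(w(A)-w(\mathbf s_{<i})\bigr).
$$
A term of this sum is nonnegative if $\mathbf s_{<i}\subseteq A$ and nonpositive if $\mathbf s_{<i}\supseteq A$. Hence, for any search $\mathbf a'$ with support $A$,
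$$
f(\mathbf s)+u(\mathbf s)\le f(\mathbf a')+u(A)\quad\text{whenever $\mathbf s$ is a prefix or an extension of $\mathbf a'$.}\tag{5}
$$

*Step 1: $A$ maximizes $u$ over the initial sets, and every maximizer contains $A$.* Let $X$ be a maximizer, and extend $\mathbf a$ to a search with support $A\cup X$. Since $\mathbf a$ minimizes $f$, (5) gives $u(A\cup X)\le u(A)$. By additivity $u(A\cap X)\ge u(X)$, so $M\triangleq A\cap X$ is also a maximizer.

Let $\mathbf m$ be the prefix of $\mathbf a^M$ with support $M$. Using (5), the maximality of $u(M)$, and Lemma 1 in turn,
$$
f(\mathbf m)\le f(\mathbf a^M)+u(A)-u(M)\le f(\mathbf a^M)\le f(\mathbf a).
$$
As $\mathbf a$ is a shortest minimizer, $M=A$. This proves both claims.

*Step 2: a prefix of $\mathbf z$ minimizes $f$.* Apply (4) with $\mathbf s=\mathbf z$ and $M=A$. The left side is nonpositive because $\mathbf z$ is optimal, so every term on the right vanishes. If $i\notin A$ and $c_i>0$, then $A\cap\mathbf z_{<i}$ is therefore a maximizer of $u$, and Step 1 gives $A\subseteq\mathbf z_{<i}$.

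Let $\mathbf b$ be the shortest prefix of $\mathbf z$ that contains $A$. We have just shown that its arms outside $A$ have zero cost. So $\mathbf a$ extends to a search $\mathbf b'$ with the support of $\mathbf b$ and with $L(\mathbf b')=L(\mathbf a)$. Replacing $\mathbf b$ by $\mathbf b'$ in $\mathbf z$ gives a linear extension and changes $L$ by $L(\mathbf b')-L(\mathbf b)$. Thus $L(\mathbf b)\le L(\mathbf a)$. Since also $w(\mathbf b)\ge w(A)$, we get $f(\mathbf b)\le f(\mathbf a)$.

*Step 3: back to the ratio.* Let $\mu\in[0,+\infty]$ be the value of $J^+$ at the output of Algorithm 1. Suppose that $J(\mathbf s)^+<\lambda<\mu$ for some search $\mathbf s$ and some $\lambda$. Then $\lambda>0$ and $f_\lambda(\mathbf s)<0$, so Step 2 gives a prefix $\mathbf b$ of $\mathbf z$ with $f_\lambda(\mathbf b)<0$. We have $w(\mathbf b)>0$, since otherwise $f_\lambda(\mathbf b)=c(\mathbf b)\ge0$. Hence $\mathbf b$ is nonempty and $J(\mathbf b)^+<\lambda<\mu$, a contradiction. ∎

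## B Proof of Proposition 1

Let $\nu$ be $\tau_B$ or $\tau$. In both cases $\{t\le\nu\}\in\mathcal H_t$, and the amount $P_\nu$ paid in the rounds $t\le\nu$ is at most $B+n$. Conditioning round $t$ on $\mathcal H_t$ and summing gives, for any policy,
$$
\mathbb E[P_\nu]=\mathbb E\sum_{t\le\nu}L^\star(\mathbf s_t),
\qquad
\mathbb E[\text{reward of the rounds }t\le\nu]=\frac{\mathbb E[P_\nu]}{J^\star}-\mathbb E\sum_{t\le\nu}\Delta(\mathbf s_t).
$$
Taking $\nu=\tau_B$ shows that $F_B^\star\le(B+n)/J^\star$.

Now take $\nu=\tau$ and the policy $\pi$. A round costs at most $n$, so $P_\tau\le B$, and the first identity gives $c_{\min}\mathbb E[\tau]\le B$. Hence, almost surely, $\tau$ is finite, $\tau<\tau_B$ and $P_\tau>B-n$. The second identity gives
$$
F_B(\pi)\ge\frac{B-n}{J^\star}-\mathbb E\sum_{t\le\tau}\Delta(\mathbf s_t).
$$
Subtracting this from the bound on $F_B^\star$ completes the proof. ∎

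## C Proof of Theorem 2

### C.1 One confidence event

Let $\mathrm{kl}(p,\mu)\triangleq p\log\frac p\mu+(1-p)\log\frac{1-p}{1-\mu}$, and define
$$
\mathfrak M_t\triangleq\bigl\{\forall i:\ N^w_{i,t}\,\mathrm{kl}(\bar w_{i,t},w_i^\star)\le\ell_t\ \text{ and }\ N^c_{i,t}\,\mathrm{kl}(\bar c_{i,t},c_i^\star)\le\ell_t\bigr\}\in\mathcal H_t .
$$
A condition with a zero counter is regarded as satisfied, so $\mathfrak M_1$ always holds. The next lemma is the peeling argument of Garivier and Cappé (2011).

**Lemma 2.** *We have $\sum_{t\ge1}\mathbb P[\neg\mathfrak M_t]\le\kappa_0n$, where $\kappa_0$ depends only on $\zeta$.*

*Proof.* Fix $t\ge2$ and one of the $2n$ estimates. Call its true mean $\mu$, its counter $N$, and its empirical mean $\bar X$. We may assume $0<\mu<1$, since otherwise $\bar X=\mu$ almost surely. Put $\gamma\triangleq\sqrt\zeta>1$ and, for $m\ge1$, consider the event
$$
E\triangleq\{m\le N<\gamma m,\ \ \bar X>\mu,\ \ N\,\mathrm{kl}(\bar X,\mu)>\ell_t\}.
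$$
If $E$ is nonempty, there is a deterministic $\theta\in(\mu,1)$ with $m\,\mathrm{kl}(\theta,\mu)=\gamma\log t$, and $\bar X>\theta$ on $E$. Let $Z$ be the product, over the samples $X$ observed before round $t$, of the factors
$$
\Bigl(\frac\theta\mu\Bigr)^{X}\Bigl(\frac{1-\theta}{1-\mu}\Bigr)^{1-X}.
$$
By convexity, such a factor is at most $X\frac\theta\mu+(1-X)\frac{1-\theta}{1-\mu}$, which has mean $1$. Whether the sample of round $k$ is observed is determined by $\mathcal H_k$ for a weight, and by $\mathcal H_k$ and $\mathbf W_k$ for a cost. In each case the sample is independent of this information, so successive conditioning gives $\mathbb E[Z]\le1$. On $E$,
$$
\log Z=N\Bigl(\bar X\log\frac\theta\mu+(1-\bar X)\log\frac{1-\theta}{1-\mu}\Bigr)\ge N\,\mathrm{kl}(\theta,\mu)\ge\gamma\log t .
$$
Markov's inequality gives $\mathbb P[E]\le t^{-\gamma}$. The case $\bar X<\mu$ is symmetric. A union bound over the estimates, the two sides and $m=1,\gamma,\gamma^2,\dots$ yields $\mathbb P[\neg\mathfrak M_t]\le4n(1+\log_\gamma t)\,t^{-\gamma}$, which is summable. ∎

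Define the errors $x_{i,t}\triangleq w_{i,t}-w_i^\star$ and $y_{i,t}\triangleq c_i^\star-c_{i,t}$.

**Lemma 3.** *On $\mathfrak M_t$, all errors lie in $[0,1]$, and*
$$
N^c_{i,t}\,y_{i,t}^2\le2\ell_t,\qquad N^w_{i,t}\,x_{i,t}^2\le\ell_t\,(8\sigma_i^2+14x_{i,t}).
$$

*Proof.* We drop the indices. The errors are at most $1$, and the claims are immediate for a zero counter. Otherwise put $\delta\triangleq\ell_t/N$, with $N$ the relevant counter. If $V$ is the maximum of $\theta(1-\theta)$ for $\theta$ between $p$ and $\mu$, then
$$
2V\,\mathrm{kl}(p,\mu)=2V\int_p^\mu\frac{\theta-p}{\theta(1-\theta)}\,d\theta\ge(p-\mu)^2.
$$

For a cost, $V\le1/4$ gives $|\bar c-c^\star|\le\sqrt{\delta/2}$, so $0\le y\le\sqrt{2\delta}$.

For a weight, we get $|\bar w-w^\star|\le\sqrt{2\delta V}$. Let $v$ be either $\bar v\triangleq\bar w(1-\bar w)$ or $\sigma^2$. Since $\theta(1-\theta)$ is $1$-Lipschitz, $v\le V\le v+\sqrt{2\delta V}$, whence $\sqrt V\le\sqrt v+\sqrt{2\delta}$. Taking $v=\bar v$ gives $|\bar w-w^\star|\le\sqrt{2\delta\bar v}+2\delta$, so $x\ge0$. Taking $v=\sigma^2$ gives
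$$
x\le2\sqrt{2\delta V}+3\delta\le\sqrt{8\delta\sigma^2}+7\delta.
$$
Therefore $x^2-14\delta x\le((x-7\delta)^+)^2\le8\delta\sigma^2$. ∎

### C.2 Bound on the gap of one round

For every search $\mathbf s$, expanding the definitions gives
$$
J^\star\Delta(\mathbf s)-f_{J^\star}(\mathbf s;\mathbf w_t,\mathbf c_t)=\sum_{i\in\mathbf s}\bigl(1-w^\star(\mathbf s_{<i})\bigr)y_{i,t}+\sum_{i\in\mathbf s}c_{i,t}\,x_t(\mathbf s_{<i})+J^\star x_t(\mathbf s).\tag{6}
$$
Assume $\mathfrak M_t$, so that the right side is nonnegative. At $\mathbf s=\mathbf s^\star$ this shows $f_{J^\star}(\mathbf s^\star;\mathbf w_t,\mathbf c_t)\le0$. Since $w_t(\mathbf s^\star)\ge w^\star(\mathbf s^\star)>0$, we have $J(\mathbf s^\star;\mathbf w_t,\mathbf c_t)^+\le J^\star$. By Theorem 1 the same holds for $\mathbf s_t$, so $f_{J^\star}(\mathbf s_t;\mathbf w_t,\mathbf c_t)\le0$. Now (6) at $\mathbf s=\mathbf s_t$, with $c_t(\mathbf s_t)\le n$, gives
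$$
J^\star\Delta(\mathbf s_t)\le\sum_{i\in\mathbf s_t}\bigl(p_{i,t}\,y_{i,t}+Kx_{i,t}\bigr).\tag{7}
$$

Put $\eta_i\triangleq J^\star\varepsilon_i/(4n)$ for $i\in\mathcal I$, and suppose also that $\Delta(\mathbf s_t)>\varepsilon$. Then every $i\in\mathbf s_t$ lies in $\mathcal I$ and has $\varepsilon_i\le\Delta(\mathbf s_t)$. Lowering each $y_{i,t}$ and each $Kx_{i,t}$ by $\eta_i$ thus lowers the right side of (7) by at most $J^\star\Delta(\mathbf s_t)/2$. Hence
$$
\Delta(\mathbf s_t)\le\frac2{J^\star}\sum_{i\in\mathbf s_t}\Bigl(p_{i,t}\,(y_{i,t}-\eta_i)^++K\,(x_{i,t}-\eta_i/K)^+\Bigr).\tag{8}
$$

### C.3 Sum over the rounds

**Lemma 4.** *Let $\alpha,\beta\ge0$, and let $e_0,e_1,\dots\in[0,1]$ be a finite sequence with $ke_k^2\le\alpha+\beta e_k$ for all $k$. For every $\eta>0$,*
$$
\sum_k(e_k-\eta)^+\le1+\frac\alpha\eta+\beta\log^+\frac1\eta .
$$

*Proof.* The sum vanishes if $\eta\ge1$. Otherwise it equals $\int_\eta^1\#\{k:e_k>\theta\}\,d\theta$. Since $e_k>\theta$ forces $k\le\alpha/\theta^2+\beta/\theta$, the integrand is at most $1+\alpha/\theta^2+\beta/\theta$. ∎

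*Proof of Proposition 2.* Take $\kappa\triangleq\kappa_0+8$. If $B<n$, then $\tau=0$ and Proposition 1 suffices. So assume $B\ge n$, which gives $\tau\ge1$.

In the sum of Proposition 1, the rounds with gap at most $\varepsilon$ contribute at most $\varepsilon T_B$. By Lemma 2, the rounds where $\mathfrak M_t$ fails contribute at most $\kappa_0n^2/J^\star$. To the other rounds we apply (8). The errors and the event $\{t\le\tau\}\cap\mathfrak M_t$ are $\mathcal H_t$-measurable, so under the expectation we may replace $p_{i,t}$ by the indicator that $i$ is inspected, as in Liu et al. (2023). This gives
$$
R_B\le\varepsilon T_B+\frac{2n+\kappa_0n^2}{J^\star}+\frac2{J^\star}\sum_{i\in\mathcal I}\mathbb E\bigl[S_i^c+KS_i^w\bigr],\tag{9}
$$
where
$$
S_i^c\triangleq\sum_{t\le\tau}\mathbb I\{\mathfrak M_t,\ i\in\mathbf s_t[\mathbf W_t]\}\,(y_{i,t}-\eta_i)^+,
\qquad
S_i^w\triangleq\sum_{t\le\tau}\mathbb I\{\mathfrak M_t,\ i\in\mathbf s_t\}\,(x_{i,t}-\eta_i/K)^+ .
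$$

Each round counted in one of these sums increments the corresponding counter. If we number the counted rounds $k=0,1,\dots$, the counter in the round numbered $k$ is therefore at least $k$. Since $\ell_t\le\ell_\tau$, Lemmas 3 and 4 give, on every sample path,
$$
S_i^c\le1+\frac{2\ell_\tau}{\eta_i},
\qquad
S_i^w\le1+\frac{8K\sigma_i^2\ell_\tau}{\eta_i}+14\,\ell_\tau\log^+\frac K{\eta_i}.
$$
By Jensen's inequality, $\mathbb E[\ell_\tau]\le\zeta\log T_B$. Substituting into (9), with $\eta_i=J^\star\varepsilon_i/(4n)$ and $2n+2n(1+K)\le8n^2$, yields (3). ∎

### C.4 Choice of $\varepsilon$

*Proof of (1).* Take $\varepsilon=0$ in (3). The terms in $1/\Delta_{i,\min}$ already have the required form. It remains to compare the other terms with $\Lambda\triangleq\sum_{i\in\mathcal I}\log\frac n{J^\star\Delta_{i,\min}}$, whose summands are nonnegative.

Appending an arm to a search raises $J^\star\Delta$ by at most $1$. So a shortest search of positive gap has $J^\star\Delta\le1$, and therefore $\Lambda\ge\log n$. Also $n\ge2$, because $\mathcal I\ne\emptyset$. Hence
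$$
\sum_{i\in\mathcal I}\log^+\frac{4nK}{J^\star\Delta_{i,\min}}\le\Lambda+n\log(8n)\le5n\Lambda
\qquad\text{and}\qquad
n^2\le\frac{nK\Lambda\log T_B}{(\log2)^2}.
$$
These inequalities turn (3) into (1). ∎

*Proof of (2).* Put $r\triangleq\sqrt{T_B/(n\log T_B)}$ and take $\varepsilon=K/(J^\star r)$. Since $\sum_i\sigma_i^2\le1$, we have $\sum_i(1+4K^2\sigma_i^2)\le5K^2$. Since $\varepsilon_i\ge\varepsilon$, each $\log^+$ in (3) is at most $\log^+(4nr)\le\log(4n)+r$. Finally, $T_B/r=nr\log T_B=\sqrt{nT_B\log T_B}$. Therefore (3) gives
$$
R_B\le\frac K{J^\star}\Bigl((1+108\zeta)\sqrt{nT_B\log T_B}+28\zeta\,n\log(4n)\log T_B+\kappa n\Bigr),
$$
which is (2). When $T_B/\log T_B\ge n\log^2(2n)$, the second term in (2) is at most the first, and the last assertion of Theorem 2 follows. ∎
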